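# Multi-weighted Markov Decision Processes: Exact Cartography, and Approximation with Cycles of Both Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategies in a doubly-weighted Markov decision process that surely reach a target, accumulate a $w_1$-weight of at least $\nu_1$ with probability at least $1-\varepsilon$, and keep the expected $w_2$-weight below $\nu_2$. Bouyer, González, Markey and Randour decide the case $\varepsilon=0$ in pseudo-polynomial time when all cycles have non-negative $w_1$-weight. We improve their theorem in two directions. Under the same hypothesis, we decide the problem in pseudo-polynomial time for every $\varepsilon$. Without any hypothesis on $w_1$, we give an approximation scheme that relaxes $\varepsilon$ and the budget on $w_2$ by a factor $1+\delta$, and leaves $\nu_1$ unchanged. For $\varepsilon>0$, it runs in time polynomial in the binary input and in $1/\delta$. For $\varepsilon=0$, it is pseudo-polynomial, and it requires the expected $w_2$-weight to be bounded from below, as happens when cycles have non-negative $w_2$-weight.

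## 1 Introduction

**Guarantees and performance.** A controller often has to deliver a prescribed amount of some resource while keeping an average cost low. Motivated by the charging of electric vehicles, Bouyer, González, Markey and Randour [3] formalized this task on Markov decision processes (MDPs) with two weights: a resource $w_1$ and a cost $w_2$. A parameter $\varepsilon$ bounds the probability of delivering too little. The set of feasible values of $\varepsilon$ is the *cartography* of the problem.

Their theorem decides the case $\varepsilon=0$ when no cycle has negative $w_1$-weight. They also approximate the cartography, by a method that converges if all cycles are $w_1$-positive or all are $w_2$-positive. They leave three questions open: exact decision for a given $\varepsilon$, the cartography of general MDPs, and the case $\varepsilon=0$ with cycles of both signs.

**Related problems in MDPs.** The closest results are the following.

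- *Worst-case and percentile constraints* on accumulated weights of one sign can be handled in pseudo-polynomial time [7, 15]. A single percentile constraint is already PSPACE-hard [11].
- *Several probabilistic constraints* reduce to linear programming [9]. Together with a sure parity condition, non-strict thresholds for reaching sinks are decided in exponential time in [2].
- *Weights of both signs* make exact threshold problems Positivity-hard [14]. Qualitative questions are solved in [1]. Exponential-time approximation algorithms for one-counter MDPs, with one objective and no worst-case constraint, are given in [4, 5].

**Our contributions.** We first keep the hypothesis of the theorem of [3] and decide the problem for every $\varepsilon$, still in pseudo-polynomial time (Theorem 3). This gives the whole cartography, including its endpoint. We allow any number of percentile constraints on a fixed number of such weights, and any number of expectation constraints on arbitrary weights. The main step is a polynomial-time algorithm for sure reachability combined with arbitrary linear constraints. For sure reachability, this improves on the exponential bound of [2].

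We then drop the hypothesis on $w_1$ and give an approximation scheme (Theorem 12). For $\varepsilon=0$, the worst-case constraint is met exactly. We assume there that the expected cost is bounded from below, and the only pseudo-polynomial step is the solution of a two-player game. For $\varepsilon>0$, there is no assumption and the scheme is fully polynomial. In particular, the endpoint of the cartography of any MDP can be located within $\delta$ in time polynomial in the input size and $1/\delta$.

## 2 Preliminary definitions

### 2.1 The model

A weighted MDP $\mathcal M$ has a finite set $S$ of states, an initial state $s_0$, a target $\mathsf G\neq s_0$, a finite set $E$ of edges, and weights $w_i:S\times S\to\mathbb Q$. An edge $a$ has a source in $S\setminus\{\mathsf G\}$ and a rational distribution $p_a$ on $S$. The states in the support of $p_a$ are the *successors* of $a$, and cycles are taken in the resulting graph. We let $n=|S|$, and we let $p$ be the least positive transition probability. Numbers are written in binary.

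A strategy chooses edges, possibly at random, until $\mathsf G$ is reached. We let it observe past edges and private coins. Conditioning on the sequence of states turns it into a strategy that observes states only, as in [3], with the same law on state sequences and the same expected use of each edge. In particular, strategies can be mixed.

We write $T$ for the time at which $\mathsf G$ is reached, and $\mathrm{TS}_{w_i}$ for the $w_i$-weight accumulated until then. A strategy is *bounded* if $T$ is bounded on its outcomes. By König's lemma, these are exactly the strategies all of whose outcomes reach $\mathsf G$.

### 2.2 Standard tools

For an edge $a$ with source $s$, let $\bar w_i(a)=\sum_t p_a(t)w_i(s,t)$. A *class* is a recurrent class, other than $\{\mathsf G\}$, of a pure memoryless strategy; we view it as a set of edges. The *mean* of a function on a class is its average under the stationary distribution.

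**(F1)** Consider a finite MDP with non-negative costs and terminal payoffs, in which termination can be ensured almost surely from every state. Among the almost-surely terminating strategies, a pure memoryless one is optimal from all states. It can be computed, with its values, in polynomial time [8]. If the MDP has $n$ states and least probability $p$, this strategy runs for more than $jn$ steps with probability at most $(1-p^n)^j$.

**(F2)** Let $D\subseteq E$, and let $r:D\to\mathbb Q$ have non-negative mean on every class in $D$. One can compute in polynomial time a function $\varphi:S\to\mathbb Q$ such that
$$\varphi(s)\le r(a)+\sum_t p_a(t)\varphi(t)\qquad\text{for every $a\in D$ with source $s$.}$$
This is Farkas' lemma, because the extreme non-negative circulations are the stationary distributions of classes.

**(F3)** Let $(Y_i)$ have increments bounded by $b\ge1$ in absolute value. Suppose that, given the past, each increment either is zero or has mean at most $-1$. Then $\mathbb P(\sup_iY_i\ge Y_0+z)\le e^{-z/b^2}$. Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so $e^{Y_i/b^2}$ is a supermartingale.

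## 3 The problem

Following [3], the problem $\mathrm{Pb}_{\nu_1,\nu_2}(\varepsilon)$, or simply $\mathrm{Pb}(\varepsilon)$, asks for a strategy $\sigma$ such that:

1. every outcome of $\sigma$ reaches $\mathsf G$;
2. $\mathbb P_\sigma(\mathrm{TS}_{w_1}\ge\nu_1)\ge1-\varepsilon$;
3. $\mathbb E_\sigma(\mathrm{TS}_{w_2})<\nu_2$.

All parameters are rational. We scale the weights that occur in percentile constraints to integers, and let $W\ge1$ bound their absolute values. If $\mathrm{Pb}(1)$ has a solution, the feasible $\varepsilon\in[0,1]$ form an interval $[\gamma,1]$ or $(\gamma,1]$. We also define
$$e^*=\inf\{\mathbb E_\sigma(\mathrm{TS}_{w_2})\mid \sigma\text{ bounded}\}.$$
If all cycles have non-negative $w_2$-weight, then $e^*>-\infty$.

**Example.** Let $s_0$ have two edges. Edge $a$ moves to $s_0$ or to $\mathsf G$ with equal probabilities. Edge $b$ moves to a state whose only successor is $\mathsf G$. All weights are zero except $w_1(s_0,\mathsf G)=1$, and $\nu_1=\nu_2=1$. Playing $a$ forever succeeds almost surely, but a bounded strategy must use $b$ with positive probability. The cartography is $(0,1]$.

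## 4 Exact cartography

### 4.1 Flows of bounded strategies

A *flow* is a vector $y\in\mathbb R_{\ge0}^E$ such that
$$\sum_{a\text{ with source }s}y_a-\sum_{a}y_a\,p_a(s)=\mathbf 1[s=s_0]\qquad(s\ne\mathsf G).\tag{1}$$
If a strategy has finite expected duration, the expected numbers of uses of the edges form a flow $y$, and $\mathbb E(\mathrm{TS}_{w_i})=\sum_ay_a\bar w_i(a)$. The example shows that not every flow comes from a bounded strategy.

Call $D\subseteq E$ *trim* if the following hold in the MDP restricted to $D$: the source of every edge is reachable from $s_0$, and $\mathsf G$ can be reached surely from every reachable state. A set that has a trim subset has a largest one. To find it, compute the attractor of $\mathsf G$, keep the edges whose source and successors lie in it, and take the reachable part.

**Lemma 1.** *A flow is the flow of a bounded strategy if, and only if, its support is trim.*

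*Proof.* Take a bounded strategy. Every state reachable through the support of its flow is visited with positive probability. From such a visit, the strategy reaches $\mathsf G$ surely within the support. So the support is trim.

Conversely, let $y$ have trim support $D$. Let $\mathcal L$ be the affine space of solutions of (1) that vanish outside $D$. Let $\mathcal A\subseteq\mathcal L$ be the set of flows of bounded strategies that use only $D$. It is convex, by mixing.

Take $z\in\mathcal L$ positive on $D$, and let $\pi$ be the memoryless strategy that chooses edges proportionally to $z$. As $D$ is trim, the induced Markov chain is absorbed in $\mathsf G$. Its expected numbers of visits are the unique solution of the balance equations, so the flow of $\pi$ is $z$. Playing $\pi$ for $N$ steps and then an attractor strategy of $D$ gives points of $\mathcal A$ that tend to $z$ as $N\to\infty$.

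Hence the closure of $\mathcal A$ contains a neighbourhood of $y$ in $\mathcal L$. A convex set and its closure have the same relative interior, so $y\in\mathcal A$. ∎

As in [2], we now alternate between a quantitative restriction and a pruning step. Lemma 1 lets us work with supports, so no Pareto frontier has to be computed.

**Lemma 2.** *Given a system of strict and non-strict rational linear inequalities on flows, one can decide in polynomial time whether the flow of some bounded strategy satisfies it.*

*Proof.* Start with $D=E$. Consider the flows supported in $D$ that satisfy the system, and reject if there is none. Otherwise compute the union $D'$ of their supports, with one linear program per edge. By convexity, one of these flows has support exactly $D'$.

If $D'$ is trim, accept; this is correct by Lemma 1. If $D'$ has no trim subset, reject. Otherwise replace $D$ by the largest trim subset of $D'$, and repeat.

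Each repetition removes an edge. The support of any bounded solution is trim, so it stays inside $D$ throughout. Rejections are therefore correct. ∎

### 4.2 Weights whose cycles have one sign

A weight is *one-signed* if all cycles are non-negative for it, or all are non-positive. A *query* is a conjunction of percentile constraints $\mathbb P(\mathrm{TS}_{w_i}\ge\nu)\bowtie\alpha$ and expectation constraints $\mathbb E(\mathrm{TS}_{w_j})\bowtie\alpha$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Theorem 3.** *Fix $k$. Suppose that the percentile constraints of a query involve at most $k$ weights, all one-signed, and have thresholds $|\nu|\le N$. One can decide whether a bounded strategy satisfies the query in time polynomial in the input size, $W$ and $N$.*

*In particular, if $w_1$ is one-signed, then $\mathrm{Pb}(\varepsilon)$ is decidable in pseudo-polynomial time for every $\varepsilon$. If moreover $\mathrm{Pb}(1)$ has a solution, then $\gamma$ is rational, and both $\gamma$ and the status of $\mathrm{Pb}(\gamma)$ are computable in pseudo-polynomial time.*

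*Proof.* We use the unfolding of [3, 15]. If the cycles of $w_i$ are non-negative, every path has $w_i$-weight at least $-nW$. So the accumulated weight never falls below $-nW$, and once it exceeds $N+nW$ it stays above $N$. We store it in the state, and replace it for good by $+\infty$ when it exceeds $N+nW$. Non-positive cycles are treated symmetrically. All copies of $\mathsf G$ are merged.

The resulting MDP has $n\cdot O(N+nW)^k$ states. Each of its edges determines the probability of entering $\mathsf G$ at that step with $\mathrm{TS}_{w_i}\ge\nu$. All constraints are thus linear in the flow, and Lemma 2 applies.

To compute $\gamma$, restrict the unfolding to its largest trim set. Mixing a solution of $\mathrm{Pb}(1)$ with a small multiple of the flow of the uniform strategy gives a flow of full support with $w_2$-value below $\nu_2$. By convexity, such flows are dense among the flows with $w_2$-value at most $\nu_2$. By Lemma 1, they come from bounded strategies. So $\gamma$ is the least failure probability of a flow with $w_2$-value at most $\nu_2$, which is the optimum of a linear program. We then decide $\mathrm{Pb}(\gamma)$ as above. ∎

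## 5 A truncated model for arbitrary cycles

From now on $w=w_1$ is arbitrary. We assume that $\mathrm{Pb}(1)$ has a solution, which Lemma 2 decides in polynomial time. We restrict $\mathcal M$ to its largest trim set of edges and to the states reachable through it.

### 5.1 Non-negative costs

Suppose that $\bar w_2$ has negative mean on some class. Adding multiples of its stationary distribution to a flow of full support shows, by Lemma 1, that $e^*=-\infty$. In this case we put $c=0$ and $B=1$.

Otherwise, (F2) gives $\varphi$, which we shift so that $\varphi(\mathsf G)=0$, with
$$c(a):=\bar w_2(a)+\sum_tp_a(t)\varphi(t)-\varphi(s)\ge0$$
for every edge $a$ with source $s$. We add to $\varphi$ the optimal values that (F1) gives for these costs. The new costs are still non-negative, and they vanish along the optimal strategy.

Let $C_i$ be the total cost of the first $i$ edges played. Bounded strategies satisfy $\mathbb E(\mathrm{TS}_{w_2})=\varphi(s_0)+\mathbb E(C_T)$. Following the optimal strategy for a long time, and then an attractor strategy, makes $\mathbb E(C_T)$ arbitrarily small. So $\varphi(s_0)=e^*$, and condition 3 reads $\mathbb E(C_T)<B$, where the *budget* is $B=\nu_2-e^*>0$.

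In both cases, some pure memoryless strategy $\pi_0$ reaches $\mathsf G$ almost surely, at no cost, from every state.

### 5.2 The worst-case game

A *configuration* $(s,x)\in S\times\mathbb Z$ consists of a state and a *counter*. A move from $s$ to $t$ adds $w(s,t)$ to the counter. We start from $q_0=(s_0,-\lceil\nu_1\rceil)$, so that $\mathrm{TS}_{w_1}\ge\nu_1$ means $x_T\ge0$. We write $x^-=\max(0,-x)$.

Let $\kappa(s)\in\mathbb Z\cup\{-\infty\}$ be the infimum of the counters $x$ such that some bounded strategy from $(s,x)$ surely ends with $x_T\ge0$. This is the value of a min-cost reachability game. The next lemma adapts the value iteration of [6].

**Lemma 4.** *The finite values of $\kappa$ lie in $[-nW,nW]$, and $\kappa$ is computable in time polynomial in the input size and $W$. If $x\ge\kappa(s)$, some strategy from $(s,x)$ ensures $x_T\ge0$ within $n+n(x^-+(3n+1)W)$ steps.*

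*Proof.* Put $\Phi(k)(\mathsf G)=0$ and $\Phi(k)(s)=\min_a\max_t\,(k(t)-w(s,t))$, where $a$ ranges over the edges from $s$ and $t$ over the successors of $a$. The least counter needed to win within $i$ steps is $\kappa_i=\Phi^i(\kappa_0)$, where $\kappa_0$ is $0$ on $\mathsf G$ and $+\infty$ elsewhere. This sequence decreases to $\kappa$, and $\kappa=\Phi(\kappa)$.

Let $\kappa(s)$ be finite. Play a winning strategy from $(s,\kappa(s))$, and always select a successor maximizing $\kappa(t)-w(s,t)$. The counter then equals the $\kappa$-value of the current state all the way to $\mathsf G$. Removing loops from this path gives $|\kappa(s)|\le nW$.

For an integer $z\ge(2n+1)W$, iterate $k_{i+1}=\max(-z,\Phi(k_i))$ from $k_0=\kappa_0$. This sequence is non-increasing, and $k_i\ge\kappa_i$. The attractor strategy gives $k_n\le nW$. So the sequence stabilizes at some $k$ within $n+n(z+nW)$ steps.

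One of the intervals $(-z+jW,-z+(j+1)W]$, for $0\le j\le n$, contains no value of $k$. Let $S^+$ be the set of states whose value lies above this interval; it contains $\mathsf G$. Every edge from $s\in S^+$ has a successor $t$ with $k(t)-w(s,t)\ge k(s)$, and this forces $t\in S^+$. Hence the function $k'$ equal to $k$ on $S^+$ and to $-\infty$ elsewhere satisfies $k'\le\Phi(k')$. As $k'\le\kappa_0$, induction gives $k'\le\kappa$. Therefore
$$\kappa\le k\le\max(\kappa,\,nW-z).$$
Taking $z=(2n+1)W$ determines $\kappa$. Taking $z=x^-+(2n+1)W$ gives $k(s)\le x$, and hence the bound on the number of steps. ∎

### 5.3 The values $V$ and $f$

We treat two modes together. The *sure mode* serves for $\varepsilon=0$ and uses the function $\kappa$ above. The *soft mode* serves for $\varepsilon>0$ and puts $\kappa=-\infty$ on all states, including $\mathsf G$.

A configuration $(s,x)$ is *safe* if $x\ge\kappa(s)$. An edge is safe at a configuration if it leads only to safe configurations. A strategy is *admissible* if it is bounded and uses only safe edges. In the sure mode, these are exactly the strategies that satisfy conditions 1 and 2 with $\varepsilon=0$. For safe $q$, let
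$$V(q)=\inf\{\mathbb E_{\sigma,q}(C_T+\mathbf 1[x_T<0])\mid\sigma\text{ admissible}\}.$$

From every safe $(s,x)$, there is an admissible *fallback* strategy whose duration and payoff are surely at most $K_0(1+x^-)$, for an explicit integer $K_0\geq 1$ of polynomial bit-size. It is given by Lemma 4 in the sure mode, and by the attractor in the soft mode.

The *truncated model* has parameters $R\in\mathbb N$ and $\theta\in(0,1]$, and the following rules.

- An edge is *enabled* at $(s,x)$ if it is safe there and $x\ge-R$. Playing $a$ costs $c(a)+\theta$.
- Reaching $(\mathsf G,x)$ ends the play and costs $\mathbf 1[x<0]$.
- Elsewhere, the controller may quit and pay $M=K_0(1+R+W)$.

Let $f$ be the optimal expected cost. Then $f(\mathsf G,x)=\mathbf 1[x<0]$. For $s\neq\mathsf G$, we have $\theta\le f(s,x)\le M$ and the Bellman equation
$$f(s,x)=\min\Big(M,\ \min_{a\text{ enabled}}\Big[c(a)+\theta+\sum_tp_a(t)f(t,x+w(s,t))\Big]\Big).\tag{2}$$
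An enabled edge remains enabled when the counter is increased, so $f(s,\cdot)$ is non-increasing. By (2), if enabled edges are played from $q$ until a stopping time $\tau\le T$ of finite mean, then
$$f(q)\le\mathbb E\big(C_\tau+\theta\tau+f(s_\tau,x_\tau)\big).\tag{3}$$

If $q_0$ is safe and its counter is at least $-R$, then $V(q_0)\le f(q_0)$. Indeed, a strategy of finite cost in the truncated model terminates almost surely. We can thus force it to quit after many steps, at an arbitrarily small extra cost. It visits only safe configurations with $x\ge-R-W$, so quitting can be replaced by the fallback.

## 6 Accuracy of the truncation

We assume that $q_0$ is safe, and show that $f(q_0)$ is close to $V(q_0)$ for parameters of polynomial bit-size.

In this section, $K$ denotes positive numbers bounded by $2^{\mathrm{poly}}$, for a fixed polynomial in the size of $(\mathcal M,c,q_0)$. Its value may change from line to line, but it never depends on $\zeta$, $L$, $R$ or $\theta$. By Cramer's rule, the non-zero class means and the non-zero optimal values of counter-free problems on $\mathcal M$ lie between $1/K$ and $K$ in absolute value.

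Fix $\zeta\in(0,1)$. We choose three parameters in this order:

- an even integer $L$, above a fixed polynomial in $K$ and $1/\zeta$;
- an even integer $R$, above a fixed polynomial in $L$;
- $\theta$, with $1/\theta$ above a fixed polynomial in $R$.

The proofs impose finitely many lower bounds of these forms.

### 6.1 When the counter is high

**Lemma 5.** *If $(s,x)$ is safe and $x\ge0$, then $f(s,x)\le K$. If $x\ge L$, then $f(s,x)\le\zeta$.*

*Proof.* The fallback from $x\ge0$ keeps the counter at least $-WK_0\ge-R$. This gives the first claim.

From $x\ge L$, play $\pi_0$ until $\mathsf G$ is reached or the counter falls below $(n+1)W$. All edges are enabled until then, and the last configuration is safe with a non-negative counter. The expected duration is at most $K$, so the counter falls that low with probability at most $K/L$. By (3), $f(s,x)\le K\theta+K/L\le\zeta$. ∎

### 6.2 When the counter is low

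This subsection relies on martingale techniques from one-counter MDPs [4, 5], and on the distinction between pumping, gambling and zero end components from [1].

Let $I=\{s\mid\kappa(s)=-\infty\}$, and let $E_I$ be the set of edges whose source and successors are all in $I$. These edges are always safe. By Lemma 4, they are the only safe edges when $x<-(n+1)W$.

We define the price $\ell(s)$ of one unit of counter in a state $s\in I$. In the soft mode, $\ell=0$. In the sure mode, consider the classes in $E_I$ that pass through $s$ and have positive mean weight. Let $\rho(s)$ be the least ratio of mean cost to mean weight among them, with $\rho(s)=\infty$ if there is none.

From each $s\in I$, some state with finite $\rho$ is reachable through $E_I$. Otherwise, (F2) applied to $-\bar w$ on the reachable edges of $E_I$ would bound the expected gain of counter by a constant. But an admissible strategy from $(s,x)$ raises the counter to at least $-(n+1)W$ using only these edges, however negative $x$ is.

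So the states with finite $\rho$ can be reached almost surely within $E_I$. Let $\ell(s)$ be the least expected value of $\rho$ at the stopping state, over the strategies in $E_I$ that stop almost surely. Fact (F1) applies to this problem. We have $0\le\ell\le\rho$, and $\ell(s)\le\sum_tp_a(t)\ell(t)$ for every $a\in E_I$ with source $s$.

**Lemma 6.** *Let $s\in I$ and $x\le0$. Then $V(s,x)\ge\ell(s)|x|-K$. If $x\ge-R/2$, then also $f(s,x)\le\ell(s)|x|+K$.*

*Proof.* In the soft mode, the first bound is trivial and the second follows from the attractor strategy. We consider the sure mode.

*Lower bound.* On a class in $E_I$, the function $\ell$ is subharmonic, hence constant. As $0\le\ell\le\rho$, the function
$$r(a)=c(a)-\sum_tp_a(t)\ell(t)w(s,t)$$
has non-negative mean on every such class. Take $\varphi$ from (F2), and put $\Lambda(s,x)=\varphi(s)-\ell(s)x$. For $x\le0$ and $a\in E_I$ with source $s$, we get
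$$\Lambda(s,x)\le c(a)+\sum_tp_a(t)\Lambda(t,x+w(s,t)).$$
Stop an admissible strategy as soon as the counter is at least $-(n+1)W$. At that time $\Lambda\le K$. The expected cost is therefore at least $\Lambda(s,x)-K$.

*Upper bound.* Play the optimal stopping strategy for $\ell$, until it stops in some configuration $(t,x')$. Then play a class attaining $\rho(t)$, until the counter is non-negative. Let $\mu\ge1/K$ be the mean weight of this class. We first ignore the barrier at $-R$.

On the class, (F2) applied to $\bar w-\mu$ gives $\psi$ such that $x_i+\psi(s_i)$ has drift at least $\mu$. So the second stage has expected duration at most $K(1+(x')^-)$. Next, (F2) applied to $\rho(t)\bar w-c$ bounds the expected cost of this stage by $\rho(t)(x')^-+K$. The first stage has expected duration at most $K$. Altogether, the expected cost is at most $\ell(s)|x|+K$, and the expected duration is at most $KR$.

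Now interrupt the play if the counter falls below $-R$. This requires a drop of at least $R/4$ during one of the two stages. By the tail bound of (F1), and by (F3) applied to $-(x_i+\psi(s_i))/\mu$, this has probability at most $Ke^{-R/K}$. By (3) and Lemma 5,
$$f(s,x)\le\ell(s)|x|+K+\theta KR+MKe^{-R/K}.$$
The last two terms are at most $K$, because $\theta\le1/R$ and $M\le KR$. ∎

**Lemma 7.** *If $s\in I\setminus\{\mathsf G\}$ and $-L-W\le x\le-L$, then $f(s,x)\le(1+\zeta)V(s,x)+3\zeta$.*

*Proof.* If $\ell(s)>0$, Lemma 6 gives $f(s,x)\le V(s,x)+K$ and $V(s,x)\ge L/K-K$. The claim follows from the choice of $L$.

Now let $s$ belong to $I_0=\{t\in I\mid\ell(t)=0\}$. Let $E_0$ be the set of edges whose source and successors are all in $I_0$. A *pump* is a class in $E_0$ that has zero cost, has non-negative mean weight, and contains a cycle of non-zero weight. Let $\Pi$ be the set of states of pumps.

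The set $\Pi\cup\{\mathsf G\}$ can be reached almost surely within $E_0$ from every state of $I_0$. In the soft mode, this holds because $E_0=E$. In the sure mode, the optimal stopping strategy stays in $I_0$ and stops where $\rho=0$, hence on a pump.

Let $u$ be the least expected cost of reaching $\Pi\cup\{\mathsf G\}$ almost surely within $E_0$, with terminal payoff $0$ on $\Pi$ and $1$ on $\mathsf G$. By (F1), $u\le K$. It suffices to prove
$$f(s,x)\le u(s)+2\zeta\qquad\text{and}\qquad V(s,x)\ge u(s)-\zeta.$$

*Upper bound on $f$.* Play optimally for $u$. If $\Pi$ is reached, play a pump until the counter is at least $L$. In both stages, interrupt the play if the counter falls below $-R/2+W$. At an interruption, $f\le K$ by Lemma 6.

The first stage has expected duration at most $K$, so it is interrupted with probability at most $K/R$. On the pump, (F2) applied to $\bar w$ gives a submartingale $Z_i=x_i+\psi(s_i)$. Up to the end of the stage, a suitable translate of $Z_i$ lies in $[0,KR]$. Expanding its square gives $\mathbb E\sum_i(Z_{i+1}-Z_i)^2\le KR^2$.

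Since the pump has a cycle of non-zero integer weight, one of its transitions changes $Z$ by at least $1/n$. Within any $n$ steps, with probability at least $p^n$, this transition occurs or the stage ends. Hence the stage has expected duration at most $KR^2$.

If this stage starts with counter $x'$, optional stopping bounds its probability of interruption by $((x')^-+L+K)/(R/2-W)$. The expectation of $(x')^-$ is at most $L+K$. By (3) and Lemma 5,
$$f(s,x)\le u(s)+\zeta+KL/R+\theta KR^2\le u(s)+2\zeta.$$

*Lower bound on $V$.* Let $D$ be the set of edges of $E_0$ whose source is outside $\Pi$. Call an edge *flat* if it belongs to a class in $D$ that has zero cost and only cycles of weight zero. Every other class in $D$ has positive mean cost or negative mean weight. Choosing first $A$ and then $A'$ large enough in $[1,K]$, we ensure that
$$r(a)=A'c(a)-A\bar w(a)-\mathbf 1[a\text{ is not flat}]$$
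has non-negative mean on every class in $D$.

Take $\varphi$ from (F2), and let $Y_i=Ax_i-\varphi(s_i)-A'C_i$. On a non-flat edge of $D$, the increment of $Y$ has mean at most $-1$. On a class witnessing flatness, $w(s,t)=\omega(t)-\omega(s)$ for some function $\omega$. There $A\omega-\varphi$ is superharmonic, hence constant. So flat edges leave $Y$ unchanged.

Consider an admissible strategy from $(s,x)$. We may assume that its expected payoff is at most $u(s)\le K$. Let $\tau$ be the first time at which one of the following happens:

- (i) the counter is at least $-L/2$;
- (ii) the state is in $\Pi\cup\{\mathsf G\}$;
- (iii) the strategy selects an edge outside $E_0$.

In case (i), either $C_\tau\ge L/(4A')$ or $Y_\tau\ge Y_0+L/4-K$. By Markov's inequality and (F3), this case has probability at most $K/L$.

Outside case (i), the conditional expected payoff from time $\tau$ on is at least $u(s_\tau)$. In case (ii), this holds because the counter is negative. In case (iii), the selected edge is in $E_I$ and has a successor with $\ell>0$. By Lemma 6, the remaining payoff is then at least $L/K-K\ge\max u$.

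The expected payoff is therefore at least
$$\mathbb E(C_\tau+u(s_\tau))-K/L\ \ge\ u(s)-\zeta,$$
where we used the Bellman inequalities for $u$ on $D$. ∎

### 6.3 When the counter is in between

Exponentially many configurations remain, and a strategy on them could take doubly exponential expected time. We show that a play can stay that long only where $f$ is already small.

**Proposition 8.** *We have $f(q_0)\le(1+\zeta)V(q_0)+5\zeta$.*

*Proof.* Let $X$ be the set of safe configurations $(s,x)$ with $s\ne\mathsf G$, $x\ge-L$ and $f(s,x)>2\zeta$. By Lemma 5, $|X|\le2nL$. The counter of $q_0$ is at least $-L$, so we may assume that $q_0\in X$. By Lemma 7, every configuration at which a safe edge leaves $X$ satisfies $f\le(1+\zeta)V+3\zeta$.

Apply (F1) to the finite MDP on $X$ with the safe edges, the costs $c$, and the terminal payoff $f$ on leaving $X$. We get a pure strategy $\pi$, depending only on the configuration, that leaves $X$ almost surely from each of its points. Comparing $\pi$ with admissible strategies shows that its value $v$ at $q_0$ satisfies
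$$v\le(1+\zeta)V(q_0)+3\zeta\le K.$$

Let $H$ be an integer, fixed below independently of $\theta$, and let $\theta\le\zeta/H$. Run $\pi$ from $q_0$ until time $\tau$, the minimum of $H$ and the exit time. Let $y(q)$ be the expected number of visits to $q$ strictly before $\tau$.

For $j\ge0$, write $q+j$ for the configuration $q$ with its counter increased by $j$. Put $F_i=f(s_i,x_i+j)\in[0,M]$. The edge $a_i$ played at time $i$ is also enabled at the shifted configuration. By (2), the conditional mean of $F_{i+1}-F_i$ is thus at least $-c(a_i)-\theta$. Expanding $F_{i+1}^2-F_i^2$ and summing gives
$$\mathbb E\sum_{i<\tau}(F_{i+1}-F_i)^2\le M^2+2M(v+\theta H)\le KM^2.$$
So, for every possible move $q\to q'$ of $\pi$ and every $j\ge0$,
$$y(q)\,\big(f(q+j)-f(q'+j)\big)^2\le KM^2.\tag{4}$$

Let $J=KM^2(2nL/\zeta)^2$, with the constant $K\ge1$ of (4). We claim that $y(q)\le(2/p)^nJ$ for every $q\in X$.

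Suppose not, and take a shortest path $q=q^{(0)},q^{(1)},\dots$ of $\pi$ out of $X$. The move from $q^{(i)}$ to $q^{(i+1)}$ is made at least $p\,y(q^{(i)})$ times on average. If this number exceeds $2$, then $q^{(i+1)}\in X$, because $X$ is left at most once. In that case we also have
$$y(q^{(i+1)})\ge p\,y(q^{(i)})-1\ge p\,y(q^{(i)})/2.$$
By induction, $q^{(0)},\dots,q^{(n)}$ are distinct points of $X$ with $y>J$. Two of them are $(t,z)$ and $(t,z')$, with the same state and $z<z'$. Applying (4) along the path between them, and using monotonicity, we get for every $j\ge0$
$$f(t,z+j)-f(t,z+j+1)\le f(t,z+j)-f(t,z'+j)\le\zeta/(2L).$$
Summing over $j$ gives $f(t,z)\le f(t,L)+\zeta\le2\zeta$. This contradicts $(t,z)\in X$, and proves the claim.

Thus $\mathbb E(\tau)\le2nL(2/p)^nJ$. Choose $H$ to be $M/\zeta$ times this bound, rounded up. The play is then still in $X$ at time $H$ with probability at most $\zeta/M$. By (3), $f(q_0)\le v+\zeta+\theta H\le v+2\zeta$. ∎

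## 7 Effectiveness of the approximation

We now approximate $f$ without enumerating counter values. We combine three known ideas: geometric rounding of monotone value functions [12], linear programming over polynomial value functions [16], and smoothing of Bellman subsolutions by averaging their translates [13]. The algorithm starts with an approximation that is accurate only up to a large shift of the counter, and repeatedly halves this shift.

**Lemma 9.** *Let $X$ be a finite set of configurations outside $\mathsf G$. Suppose that $Q\le f$ outside $X$, and that at every $(s,x)\in X$,*
$$Q(s,x)\le M,\qquad Q(s,x)\le c(a)+\theta+\sum_tp_a(t)Q(t,x+w(s,t))\quad\text{for all enabled }a.\tag{5}$$
*Then $Q\le f$ everywhere.*

*Proof.* Otherwise $Q-f$ has a positive maximum, attained only in $X$. Among the maximizers, choose one with the least value of $f$. There $f<Q\le M$, so the minimum in (2) is attained by an edge. By (5), all configurations to which this edge leads are maximizers. Since $\theta>0$, one of them has a smaller value of $f$, a contradiction. ∎

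Fix a small rational $\eta>0$. Let $\lambda=1-\eta$ and $\Gamma=\{M\lambda^j\mid j\ge0\}$. An *$(\alpha,r)$-sketch* is a family of non-increasing functions $U(s,\cdot):\mathbb Z\to\Gamma$, for $s\ne\mathsf G$, such that
$$\alpha f(s,x+r)\le U(s,x)\le f(s,x)\qquad\text{for all }x.$$
If $\alpha\ge1/2$, then $U\ge\theta/2$. Each $U(s,\cdot)$ then has $O(\eta^{-1}\log(2M/\theta))$ jumps, and we store it as a list. We put $U(\mathsf G,\cdot)=f(\mathsf G,\cdot)$.

**Lemma 10.** *Let $r\ge1$ be an integer, and let $\alpha\le1$ satisfy $\alpha\lambda^3\ge1/2$. From an $(\alpha,r)$-sketch, one can compute an $(\alpha\lambda^3,\lfloor r/2\rfloor)$-sketch in time polynomial in $1/\eta$ and in the bit-size of the data.*

*Proof.* Let $X=\{(s,x)\mid s\ne\mathsf G,\ U(s,x-r)\ne U(s,x)\}$. Outside $X$ we already have
$$U(s,x)\ge\alpha f(s,x),\tag{6}$$
because either $s=\mathsf G$ or $U(s,x)=U(s,x-r)$.

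Put $\xi=\eta\theta/2$. Choose $d=O(\log(M/\xi))$ such that $2^dM/d!\le\xi$, and let $h=1+\lfloor r/(2d+2)\rfloor$. Each jump of $U$ contributes an interval of $r$ counters to $X$. So $X$ can be partitioned into *blocks*, each made of one state and at most $h$ consecutive counters, with at most $2d+2$ blocks per jump.

A *candidate* is a function $Q$ that equals $U$ outside $X$, is a polynomial in $x$ of degree less than $d$ on each block, and satisfies (5) on $X$. By Lemma 9, every candidate is at most $f$.

*A good candidate exists.* Let $N_1,\dots,N_d$ be independent and uniform in $\{0,\dots,h-1\}$. For every state $s$, define
$$F(s,x)=\mathbb E\,f(s,x+N_1+\dots+N_d).$$
Then $f(s,x+d(h-1))\le F(s,x)\le f(s,x)$. Moreover $F$ satisfies (5), since enabled edges stay enabled at larger counters.

Let $\Delta$ be the forward difference in $x$. Averaging a function $g$ over one $N_i$ and applying $\Delta$ gives $(g(x+h)-g(x))/h$. Hence $|\Delta^dF|\le(2/h)^dM$. Consider the Newton expansion of $F$ of degree $d-1$ at the left end of a block. At distance $i<h$ from that end, its error is at most
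$$\binom id\sup|\Delta^dF|\le 2^dM/d!\le\xi.$$

Let $\beta=\alpha\lambda$. Define $Q^*$ as $\beta$ times this polynomial on each block, and as $U$ elsewhere. Then $|Q^*-\beta F|\le\xi$ on $X$. By (6), $Q^*\ge\beta F-\xi$ everywhere. For $(s,x)\in X$ and an enabled edge $a$, we obtain
$$Q^*(s,x)\le\beta F(s,x)+\xi\le\beta(c(a)+\theta)+\sum_tp_a(t)Q^*(t,x+w(s,t))+2\xi.$$
As $2\xi\le(1-\beta)\theta$, the edge inequalities of (5) hold. Also $Q^*\le\beta M+\xi\le M$ on $X$. So $Q^*$ is a candidate.

*Optimizing over candidates.* For a block $b$ with right end $(s,x_b)$, let $v_b$ be the maximum of $Q(s,x_b)$ over all candidates. This is a feasible linear program with bounded optimum. Its variables are the polynomially many coefficients of $Q$. It has exponentially many constraints, each of polynomial bit-size.

Such a program is solvable in polynomial time if, for a given rational point, a violated constraint can be found in polynomial time [10, Theorem 6.4.9]. Fix the coefficients, a block and an edge. The counters of the block at which the edge is enabled form an interval. Cut this interval wherever some $x+w(s,t)$ crosses the end of a block or a jump of $U$. On each of the polynomially many pieces, the slack in (5) is a rational polynomial in $x$ of degree less than $d$. To find an integer where it is negative, isolate its real roots, and test the neighbouring integers and the ends of the piece. The constraints $Q\le M$ are treated in the same way. Thus every $v_b$ is computable in polynomial time.

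*The new sketch.* We have $(d+1)(h-1)\le\lfloor r/2\rfloor$, and $\xi\le\beta\eta F(s,x_b)$ since $\beta\ge1/2$ and $F(s,x_b)\ge\theta$. So every $(s,x)$ in the block $b$ satisfies
$$f(s,x_b)\ge v_b\ge\beta F(s,x_b)-\xi\ge\alpha\lambda^2f(s,x+\lfloor r/2\rfloor).$$
Let $U'(s,x)$ be the maximum of $U(s,x)$ and of the values $v_b$ of the blocks of $s$ with $x_b\ge x$, rounded down to $\Gamma$. This function is non-increasing in $x$, and it is at most $f$ by monotonicity. Rounding loses at most a factor $\lambda$. The required lower bound follows from the last display on $X$, and from (6) elsewhere. ∎

**Proposition 11.** *Let $q_0$ be safe, and let $\delta,\zeta\in(0,1/2]$. Given $\kappa$, one can compute a rational $\widetilde V$ with*
$$(1-\delta)V(q_0)\le\widetilde V\le V(q_0)+\zeta$$
*in time polynomial in the size of $(\mathcal M,c,q_0)$, in $1/\delta$ and in $\log(1/\zeta)$.*

*Proof.* The fallback gives $V(q_0)\le K$. Applying Proposition 8 with $\zeta/(K+5)$, we get $R$ and $\theta$ of polynomial bit-size such that $V(q_0)\le f(q_0)\le V(q_0)+\zeta$.

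Let $v(s)$ be the optimal cost in the finite MDP that ignores the counter, where edges cost $c+\theta$, quitting costs $M$, and reaching $\mathsf G$ is free. For $s\ne\mathsf G$, we have $\theta\le v(s)\le f(s,x)$. An optimal strategy for $v$ has expected duration at most $M/\theta$.

Play this strategy in the truncated model from a counter
$$x\ge R':=(n+1)W+\lceil WM^2/(\eta\theta^2)\rceil,$$
and quit if the counter falls below $(n+1)W$. By Markov's inequality, this adds at most $\eta\theta$ to the cost. So $\lambda f(s,x)\le v(s)$ for $x\ge R'$.

For $x<-R$ and $s\neq \mathsf G$, we have $f(s,x)=M$. Define $U(s,x)$ as $M$ for $x<-R$, and as $v(s)$ rounded down to $\Gamma$ otherwise. This is a $(\lambda^2,R+R')$-sketch.

After $N=\lfloor\log_2(R+R')\rfloor+1$ applications of Lemma 10, we obtain a $(\lambda^{3N+2},0)$-sketch. As $N$ depends only logarithmically on $1/\eta$, we can ensure $(3N+2)\eta\le\delta$ with $1/\eta$ polynomial. Then $\lambda^{3N+2}\ge1-\delta\ge1/2$, as the lemma requires. In each round, every new jump lies within $r$ of an old one, so all sketches have polynomial size. We return the value of the last sketch at $q_0$. ∎

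## 8 Approximate solution of $\mathrm{Pb}(\varepsilon)$

For $\delta\in(0,1]$, put $\nu_2'=\nu_2+\delta(\nu_2-e^*)$ if $e^*$ is finite, and $\nu_2'=\nu_2$ if $e^*=-\infty$. If $w_2\ge0$, then $\nu'_2\le(1+\delta)\nu_2$.

**Theorem 12.** *Let $w_1$ be arbitrary and $\varepsilon\in[0,1]$. If $\varepsilon=0$, assume that $e^*>-\infty$. There is an algorithm that outputs a true statement among the following two:*

- *$\mathrm{Pb}_{\nu_1,\nu_2}(\varepsilon)$ has no solution;*
- *$\mathrm{Pb}_{\nu_1,\nu_2'}((1+\delta)\varepsilon)$ has a solution.*

*For $\varepsilon>0$, it runs in time polynomial in the binary input size and $1/\delta$. For $\varepsilon=0$, it runs in time polynomial in the binary input size, $1/\delta$ and $W$.*

*Proof.* If $\mathrm{Pb}(1)$ has no solution, we output the first statement. Otherwise we compute $c$ and $B$ as in Section 5.1.

*The case $\varepsilon=0$.* We use the sure mode, and compute $\kappa$ by Lemma 4. If $q_0$ is unsafe, there is no solution. Otherwise $\mathrm{Pb}(0)$ has a solution exactly when $V(q_0)<B$. Apply Proposition 11 with relative error $\delta/3$ and additive error at most $\delta B/3$. If $\widetilde V\ge(1+\delta/3)B$, then $V(q_0)\ge B$, and the first statement holds. Otherwise
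$$V(q_0)<\frac{1+\delta/3}{1-\delta/3}\,B\le(1+\delta)B,$$
and the second statement holds.

*The case $\varepsilon>0$.* We use the soft mode. Consider the convex set
$$\mathcal A=\big\{\big(\mathbb P_\sigma(x_T<0)/\varepsilon,\ \mathbb E_\sigma(C_T)/B\big)\ \big|\ \sigma\text{ bounded}\big\}\subseteq\mathbb R_{\ge0}^2.$$
Let $m=\lceil8/\delta\rceil$. For $1\le i\le m+1$ and $j=m+2-i$, put
$$\Lambda_i=\inf\{(iz_1+jz_2)/m\mid(z_1,z_2)\in\mathcal A\}.$$
This equals $i/(m\varepsilon)$ times the value $V(q_0)$ for the costs $\frac{j\varepsilon}{iB}\,c$. Proposition 11 therefore gives numbers $\widetilde\Lambda_i$ with $(1-1/m)\Lambda_i\le\widetilde\Lambda_i\le\Lambda_i+1/m$.

If some $\widetilde\Lambda_i$ exceeds $1+3/m$, then $\Lambda_i>(m+2)/m$. No point of $\mathcal A$ then has both coordinates at most $1$, and the first statement holds.

Otherwise, $\Lambda_i\le(m+3)/(m-1)<1+\delta$ for all $i$. Suppose that no point of $\mathcal A$ has both coordinates below $1+\delta$. By separation, there is $t\in[0,1]$ such that $tz_1+(1-t)z_2\ge1+\delta$ on $\mathcal A$. For $i=\lfloor tm\rfloor+1$, we have $i\ge tm$ and $j\ge(1-t)m$. Hence $\Lambda_i\ge1+\delta$, a contradiction.

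So some bounded strategy has $\mathbb P(x_T<0)<(1+\delta)\varepsilon$ and $\mathbb E(C_T)<(1+\delta)B$. If $e^*$ is finite, this gives the second statement. If $e^*=-\infty$, we mix this strategy with another bounded one. We first choose the probability of the latter small enough to keep the failure probability below $(1+\delta)\varepsilon$. We then choose its expected $w_2$-weight low enough to meet condition 3. ∎

**Corollary 13.** *Let $w_1$ be arbitrary, and assume that $\mathrm{Pb}(1)$ has a solution.*

1. *The endpoint $\gamma$ can be computed within $\delta$ in time polynomial in the binary input size and $1/\delta$.*
2. *Suppose that $e^*>-\infty$, and that some strategy satisfies conditions 1 and 2 with $\varepsilon=0$. Then the infimum $e_0$ of $\mathbb E(\mathrm{TS}_{w_2})$ over these strategies can be computed to any precision. Hence $\mathrm{Pb}(0)$ can be decided whenever $\nu_2\ne e_0$.*

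*Proof.* For the first claim, we may assume that $1/\delta$ is an integer. Run the algorithm for $\varepsilon=\delta,2\delta,\dots,1$. Its first statement implies $\gamma\ge\varepsilon$.

Its second statement implies $\gamma\le\varepsilon+\delta$. This is immediate if $e^*=-\infty$. Otherwise, play the relaxed solution with probability $1/(1+\delta)$, and a bounded strategy of sufficiently small cost with the remaining probability. The expected cost is below $B$, and the failure probability is at most $\varepsilon+\delta$.

The second statement is output for $\varepsilon=1$. The least $\varepsilon$ for which it is output is thus within $\delta$ of $\gamma$.

For the second claim, we have $e_0=e^*+V(q_0)$ in the sure mode. The fallback gives an explicit upper bound on $V(q_0)$, so Proposition 11 achieves any prescribed additive error. Finally, $\mathrm{Pb}(0)$ has a solution exactly when $e_0<\nu_2$. ∎

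## 9 Conclusion

Under the cycle hypothesis of the theorem of [3], we computed the entire cartography exactly, in pseudo-polynomial time. Without that hypothesis, we approximated the cartography in fully polynomial time. We also approximated the optimal cost for $\varepsilon=0$ in pseudo-polynomial time, provided that $e^*>-\infty$.

When $w_1$ has cycles of both signs, our results do not decide the boundary instances $\varepsilon=\gamma$ and $\nu_2=e_0$; closely related exact questions are Positivity-hard [14]. They also do not cover the case $\varepsilon=0$ with $e^*=-\infty$. Finally, our algorithms establish that a strategy exists, and we have not studied how compactly it can be represented.
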